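# Can One Markov Logic Network Keep Different Facts Far Apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

Arguments about the expressiveness of graph neural networks for Markov Logic Networks (MLNs) ask whether *some* rule set gives two missing facts different posteriors. An application, however, fixes its rules in advance and computes posteriors to limited precision. We ask how large a difference one MLN can guarantee for all pairs of facts that any MLN can separate. The answer is governed by the number of facts observed to be false. With $M$ entities and $j\le M^{1-\varepsilon}$ negative facts, the best guarantee is $M^{-\Theta(j+1)}$, however many positive facts are observed. The impossibility half applies to every exchangeable prior, and to pairs that a tailored rule sends arbitrarily close to probabilities 1 and 0. We also construct single rules, independent of $M$, with inverse-polynomial gaps. One is unconditional and covers knowledge bases with bounded degree and bounded $j$. Another, under a standard derandomization hypothesis, attains the asymptotically optimal gap for unobserved query predicates.

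## 1 Introduction

A Markov Logic Network [2] turns weighted formulae into a prior over possible worlds. Conditioning on a knowledge base gives each missing fact a posterior marginal. Neural inference methods predict these marginals from entity embeddings, so it matters which facts the embeddings must distinguish.

Zhang et al. [1] argue that embeddings must distinguish non-isomorphic tuples of entities, and use this to motivate ExpressGNN. Their argument starts from a knowledge base and two facts, and then writes a formula that separates that pair. The formula can be as large as the knowledge base, and no bound is given on the resulting difference.

In this paper the MLN is chosen first, and we measure the smallest difference that it leaves. Positive and negative observations then have different costs. One MLN handles any number of positive facts with an inverse-polynomial gap. Each negative fact added to them costs a further polynomial factor, and no choice of rules, weights or hidden predicates avoids this loss. With linearly many negative facts, every MLN leaves some separable pair exponentially close, even in log-odds.

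**Related work.** The closest work is the posterior analysis in [1]. The ability of GNNs to distinguish graphs is studied in [3, 4], and stronger separating invariants in [5, 6]. Those results concern fully observed graphs, whereas a posterior averages over all completions of a partial observation. The representational power of relational probabilistic models is studied in [7, 8]. We know of no earlier bound on the gap that one prior can guarantee across knowledge bases.

Our proofs use inclusion–exclusion in the manner of Lovász [9], and modular versions of the gadgets of Cai, Fürer and Immerman [10]. The constructions of single rules use established tools [11–16], credited where they occur.

## 2 Knowledge Bases and MLN Priors

**Knowledge base.** Fix a finite set $\mathcal R$ of predicates of positive arity, and $M\ge2$ entities. Let $L$ be the number of ground atoms, which is a polynomial in $M$. A **world** $W$ is the set of atoms true in it. Two worlds are isomorphic if a permutation of the entities maps one to the other. For an isomorphism class $v$, let $|v|$ be the number of true atoms in any member.

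A knowledge base $K=(P,N)$ consists of disjoint sets of atoms observed to be true and false. All other atoms are **latent**. We also write $K$ for the event that $P\subseteq W$ and $N\cap W=\emptyset$, and call such a world a **completion**.

A predicate is **closed** if all its atoms are observed. The **negative facts** of $K$ are the atoms of $N$ whose predicates are not closed. Thus a closed-world assumption on a predicate contributes no negative facts.

**Markov Logic Networks.** An MLN is a finite set of first-order formulae $f$, without constants, with real weights $w_f$. It gives an interpretation weight $\exp(\sum_f w_fn_f)$, where $n_f$ counts the true groundings of $f$. Formulae may use equality and hidden predicates outside $\mathcal R$. Summing out the latter gives a strictly positive prior $\mu$ on worlds. This prior is **exchangeable**: isomorphic worlds have equal probability.

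Conversely, for fixed $M$, every strictly positive exchangeable prior comes from an MLN. For each class $v$, take the formula saying that $x_1,\dots,x_M$ are distinct and form a given member of $v$. It has true groundings exactly in the worlds of $v$, so its weight sets the mass of that class.

## 3 Challenges for a Single Rule Set

**Definition 3.1 (Separable Facts).** Let $X,X'$ be latent in $K$. The triple $(K,X,X')$ is **separable** if $\mu(X\mid K)\ne\mu(X'\mid K)$ for some MLN. It is **fully separable** if MLNs can bring these two marginals arbitrarily close to 1 and 0.

We define separability directly because non-isomorphic facts can have equal marginals in every MLN (Appendix B).

**Definition 3.2 (Gap).** The **gap** of a triple under $\mu$ is $|\mu(X\mid K)-\mu(X'\mid K)|$. Let $\mathrm{gap}_j(\mu)$ be its minimum over separable triples with at most $j$ negative facts, and put
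$$\gamma_j(M)=\sup_\mu\ \mathrm{gap}_j(\mu).$$

Two natural priors illustrate the difficulty.

- **Random weights.** Independent random weights on the isomorphism classes break ties. But a posterior may average exponentially many of these weights, which washes out their differences.
- **A strong preference for sparse worlds.** This suppresses the averaging. But the first completion that reveals a difference may need many additional true atoms, and then it has little mass.

The next section shows that this conflict is unavoidable and determines its cost.

## 4 Is One MLN Expressive Enough?

There are two results, both proved in Appendix A.

1. One MLN loses at most a polynomial factor per negative fact.
2. Every MLN loses at least a polynomial factor per negative fact.

### 4.1 Property of negative facts

Let $N^\circ$ be the set of negative facts of $K$, with $|N^\circ|=j$. For each isomorphism class $v$, define
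$$a(v)=\sum_{T\subseteq N^\circ}(-1)^{|T|}\Big(\mathbf 1\big[P\cup T\cup\{X\}\in v\big]-\mathbf 1\big[P\cup T\cup\{X'\}\in v\big]\Big).$$
The following lemma shows that any difference between $X$ and $X'$ already appears within $j+1$ atoms of the smallest completion.

**Lemma 1.** *The triple is separable if and only if $a\not\equiv0$. In that case, let $m$ be the least size of a class with $a(v)\ne0$, and let $0<\lambda\le1/L$. There is a linear form $F$ on functions $h$ of isomorphism classes, unchanged when the entities of the triple are renamed, with the following properties.*

*(i) $F$ involves only classes of size at least $m$. A class $v$ of size $m$ has coefficient $a(v)$.*

*(ii) If $1\le h\le2$, the prior $\mu(W)\propto\lambda^{|W|}h(W)$ gives the triple a gap of at least $\lambda^{j+1}|F(h)|/6$.*

*(iii) If $1\le h\le2$, then $\big|F(h)-\sum_{|v|=m}a(v)h(v)\big|\le6\cdot2^{j+1}\lambda L$.*

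### 4.2 A polynomial factor per negative fact is enough

**Theorem 1.** *For every $M$ there is an MLN whose prior satisfies, simultaneously for all $j\ge0$,*
$$\mathrm{gap}_j(\mu)\ \ge\ \frac{1}{36\cdot2^{|\mathcal R|}\,L^{2j+3}}.$$

The proof assigns weights to classes from the largest worlds to the smallest. There are exponentially many triples. However, each class has to settle only $O(L^{j+2})$ of those with $j$ negative facts, up to renaming.

### 4.3 A polynomial factor per negative fact is necessary

**Theorem 2.** *Suppose $\mathcal R$ contains two binary predicates and a unary predicate. Let $n\ge1$, let $p$ be prime, and let $M\ge9np^3$. For every MLN there is a fully separable triple $(K,X,X')$ with $n+1$ negative facts such that*
$$|\mu(X\mid K)-\mu(X'\mid K)|\ \le\ p^{-n/2}\,\mu(X\ne X'\mid K).$$
*No predicate of $K$ is closed, and each entity occurs in $O(p^2)$ true facts.*

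*Remark.* The last factor shows that the gap is not small merely because both facts are unlikely. Put $\kappa=p^{-n/2}$. The posterior probabilities of $X\wedge\neg X'$ and $X'\wedge\neg X$ are within a factor $(1+\kappa)/(1-\kappa)$ of each other. The same then holds for $X,X'$ and for $\neg X,\neg X'$. So the two log-odds differ by at most $2\log\frac{1+\kappa}{1-\kappa}=O(\kappa)$.

The construction has $p^n$ candidate sets $T$, each containing $n$ latent atoms. For each candidate it poses two tests.

- The first test uses negative facts. Its two queries are symmetric unless every atom of $T$ is true.
- The second test observes $T$ as true. Its two queries are symmetric if any further candidate atom is true.

A prior that passes both tests with relative gap $\kappa$ must give a $\kappa^2$ share of the relevant mass to the event that exactly $T$ is true. There are $p^n$ such events, and they are disjoint.

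**Corollary 3.** *For such a vocabulary, fix $\varepsilon>0$. For all large $M$, uniformly over $0\le j\le M^{1-\varepsilon}$,*
$$\gamma_j(M)=M^{-\Theta(j+1)}.$$
*With no bound on the number of negative facts, the best guaranteed gap is at most $2^{-\Omega(M)}$, even on knowledge bases of bounded degree.*

## 5 Large Gaps from One Fixed Rule

The MLN of Theorem 1 depends on $M$ and has exponentially many formulae. We now use only a **single rule**, meaning one quantifier-free formula of weight 1, with hidden predicates. Part of the result uses the following standard hypothesis [15].

> **(H)** Some language in $\mathrm{DTIME}(2^{O(n)})$ requires SAT-oracle circuits of size $2^{\Omega(n)}$ for all large $n$.

**Theorem 4.**

*(a) For all $j$ and $\Delta$ there are a single rule and a constant $c$, both independent of $M$, with the following property. Every separable triple with at most $j$ negative facts, in which each entity occurs in at most $\Delta$ true facts, has gap at least $M^{-c}$.*

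*(b) Let $r\in\mathcal R$ have arity $k$. Under (H) there is a single rule, independent of $M$, with the following property. If $K=(P,N)$ observes no atom of $r$, and no automorphism of $P$ maps the tuple $\bar a$ to $\bar b$, then*
$$|\mu(r(\bar a)\mid K)-\mu(r(\bar b)\mid K)|\ \ge\ (1-2^{-M})M^{-k}.$$
*Without (H), the same holds for a single rule that depends only on $M$ and has size polynomial in $M$.*

Part (b) is asymptotically optimal, including its constant. If another binary predicate records a linear order, all $M^k$ tuples are non-isomorphic. Two of their marginals must then lie within $1/(M^k-1)$.

Unobserved query predicates are the setting of the deductive experiments in [1]. For $k=1$, part (b) gives a rule under which any predictor with error below $1/(3M)$ must distinguish all entities that are non-isomorphic in $P$.

## 6 Conclusion

The best gap that one MLN can guarantee is $M^{-\Theta(j+1)}$ for $j\le M^{1-\varepsilon}$ negative facts. With boundedly many negative facts, every possible distinction can be made visible at polynomial precision. With linearly many, every MLN lets some fully separable pair share a prediction at exponentially small cost.

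We leave three points unresolved. For binary vocabularies and unrestricted $j$, our bounds are $2^{-O(M^2\log M)}$ and $2^{-\Omega(M)}$. The exponent in Theorem 4(a) is $2^{O(j)}$, whereas Theorem 1 has exponent $O(j+1)$. Finally, we have not removed (H) from the size-independent form of Theorem 4(b).

# Appendix

## A Proof of Theorems

### A.1 Proof of Lemma 1

Let $g$ be an isomorphism-invariant function on worlds. Define $\hat g(V)$ as the sum of $g(W)$ over all $W\supseteq V$ that agree with $V$ on the closed predicates of $K$. This function is also invariant. Inclusion–exclusion over the negative facts gives
$$\sum_{W\in K,\ X\in W}g(W)=\sum_{T\subseteq N^\circ}(-1)^{|T|}\hat g(P\cup T\cup\{X\}).$$
For $\mu\propto g$ we therefore have
$$\mu(X\mid K)-\mu(X'\mid K)=\frac{\sum_va(v)\hat g(v)}{\sum_{W\in K}g(W)}.\tag{1}$$
If $a\equiv0$, the triple is not separable.

Otherwise put $g(W)=\lambda^{|W|}h(W)$ and $F(h)=\lambda^{-m}\sum_va(v)\hat g(v)$. Since $\hat g(v)$ equals $g(v)$ plus terms from larger worlds, (i) holds. In particular, $F$ is nonzero at some positive $h$, so the triple is separable.

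Let $1\le h\le2$. The denominator of (1) is at most $2\lambda^{|P|}(1+\lambda)^L<6\lambda^{|P|}$. Also $m\le|P|+j+1$. This proves (ii).

Write $\hat g(v)=\lambda^{|v|}(h(v)+e_v)$, where
$$0\le e_v\le2\big((1+\lambda)^L-1\big)\le4\lambda L.$$
A class of size $m$ contributes at most $4\lambda L|a(v)|$ to the error in (iii). A larger class contributes at most $6\lambda|a(v)|$. Since $\sum_v|a(v)|\le2^{j+1}$, (iii) follows. ∎

### A.2 Proof of Theorem 1

Take $\lambda=1/L$. List the isomorphism classes by decreasing size, breaking ties arbitrarily. The **pivot** of a separable triple is the last class in the list that occurs in its form $F$. By Lemma 1(i), the pivot $v$ has size $m$, and its coefficient is the nonzero integer $a(v)$.

We count, up to renaming, the triples with pivot $v$ and exactly $j$ negative facts. Fix $V\in v$. Since $a(v)\ne0$, after renaming we may assume that $V$ is $P\cup T\cup\{X\}$ or $P\cup T\cup\{X'\}$ for some $T\subseteq N^\circ$. Then
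$$P=V\setminus(N^\circ\cup\{X,X'\}).$$
So the triple is determined by its closed predicates and by $N^\circ,X,X'$. There are at most $2^{|\mathcal R|}L^{j+2}/j!$ choices.

Put $\eta_j=2^{-|\mathcal R|}L^{-j-2}/6$, and choose the values $h(v)\in[1,2]$ in list order. When we reach $v$, every other variable in a form with pivot $v$ is already fixed. Requiring $|F(h)|\ge\eta_j$ thus excludes an interval of length at most $2\eta_j$. The total excluded length is at most
$$\sum_{j\ge0}\frac{2^{|\mathcal R|}L^{j+2}}{j!}\cdot2\eta_j=\frac e3<1.$$
Hence a permitted value exists.

At the end, every separable triple with $j$ negative facts has $|F(h)|\ge\eta_j$. By Lemma 1(ii), its gap is at least $L^{-j-1}\eta_j/6$. This is the stated bound, and it decreases with $j$. By Section 2, the resulting prior comes from an MLN. ∎

### A.3 Proof of Theorem 2

Call the binary predicates $E,I$ and the unary predicate $U$. An entity is **marked** if $U$ holds of it.

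**Step 1: The common positive facts.** A **register** is a set of entities identified with $\mathbb F_p$ or $\mathbb F_2$. Write $x_R$ for the element $x$ of register $R$.

Given registers $R,R'$ over the same field and a scalar $c$, a **gate** $R''=R+cR'$ creates a new register $R''$ and one new **pair entity** for each $(x,y)$. That entity has $E$-facts pointing to $x_R$, $y_{R'}$ and $(x+cy)_{R''}$.

Start with the following registers, for $i\in\{1,\dots,n\}$, $\ell\in\mathbb F_p$ and $\sigma\in\mathbb F_2$:

- **cells** $C_{i,\ell,\sigma}$ over $\mathbb F_p$;
- **switches** $D_i$ over $\mathbb F_2$.

Each entity of $C_{i,\ell,\sigma}$ has an $E$-fact pointing to $\sigma_{D_i}$. Using one gate per addition, form
$$Z_{i,\ell}=C_{i,\ell,0}+C_{i,\ell,1},\qquad S_i=\sum_\ell Z_{i,\ell},\qquad A=\sum_{i,\ell}\ell Z_{i,\ell},\qquad B=\sum_iD_i.$$
The sum for $A$ starts with $Z_{1,1}$. If $n=1$, then $B=D_1$.

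Partition these entities into **blocks**. Each union $C_{i,\ell,0}\cup C_{i,\ell,1}$ is a block. So is each register other than a cell, and so is the set of pair entities of each gate. Give each block a new hub entity, with $I$-facts from its members to the hub. Join the hubs into a directed $I$-path.

There are at most $3np$ gates over $\mathbb F_p$, at most $n$ gates in the sum for $B$, and at most $7np+3n$ hubs. The number of entities is at most
$$2np^2+2n+3np(p^2+p)+6n+(7np+3n)\le9np^3.$$
Add isolated entities to reach $M$.

Let $P$ contain all these binary facts, together with marks on every nonzero element of every cell and on each $0_{S_i}$. Each entity occurs in $O(p^2)$ facts.

Two kinds of permutations preserve the binary facts.

- A **shift** adds a constant to each cell and propagates these constants linearly through the gates. It fixes the switches and $B$ pointwise.
- The **swap** $\alpha_i$ exchanges equal-valued elements of $C_{i,\ell,0}$ and $C_{i,\ell,1}$ for every $\ell$, and transposes the pair entities of the gates for $Z_{i,\ell}$. It also adds 1 to $D_i$ and propagates this change to $B$. It preserves $P$, fixes $A$ pointwise, and exchanges $0_B$ with $1_B$.

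**Step 2: The tests.** Let $y_{i,\ell,\sigma}$ be the atom that marks the zero of $C_{i,\ell,\sigma}$. For $\tau\in\mathbb F_p^n$, put
$$T_\tau=\{y_{i,\tau_i,0}:i\le n\},\qquad N_\tau=\{y_{i,\tau_i,1}:i\le n\}.$$
We also write $T_\tau$ for the event that all its atoms are true. Define further events, for $a,b\in\{0,1\}$:

- $O_\tau$: all of $P$ is true and all of $N_\tau$ is false;
- $J_\tau$: all of $P$ is true, and the true $y$-atoms are exactly those in $T_\tau$;
- $\mathcal A_a$: $a_A$ is marked and $(1-a)_A$ is not;
- $\mathcal B_b$: $b_B$ is marked and $(1-b)_B$ is not.

The tests are the triples
$$\big(O_\tau\wedge\mathcal A_a,\ U(0_B),\ U(1_B)\big),\tag{I}$$
$$\big(O_\tau\wedge T_\tau\wedge\mathcal B_b,\ U(0_A),\ U(1_A)\big).\tag{II}$$
Each has exactly $n+1$ negative facts and no closed predicate.

**Step 3: Every test is fully separable.** Let $V=P\cup T_\tau\cup\{U(a_A),U(b_B)\}$. We claim that any permutation $\pi$ with $\pi V\in O_\tau$ fixes $0_A$ and $0_B$.

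The binary facts of $V$ are exactly those of $P$, and $\pi V\supseteq P$. By counting, $\pi$ preserves them. The hubs are the entities with incoming $I$-facts, and they form a directed path. Hence $\pi$ fixes every hub and preserves every block.

The $E$-facts into $D_i$ show that $\pi$ either preserves all cells with index $i$ and fixes $D_i$, or exchanges every such pair of cells and flips $D_i$. The cell $C_{i,\tau_i,0}$ is fully marked in $V$, while $C_{i,\tau_i,1}$ is not fully marked in $\pi V$. So the first alternative holds, and $\pi$ preserves every register.

Let $s(R)$ be the value of $\pi(0_R)$ in $R$. In a gate $R''=R+cR'$, the image of the pair entity $(0,0)$ shows that
$$s(R'')=s(R)+c\,s(R').$$
Since every $s(D_i)=0$, we obtain $s(B)=0$.

For $\ell\ne\tau_i$, the zero of $C_{i,\ell,\sigma}$ is unmarked in $V$, while all nonzero elements are marked in $\pi V$. Thus $s(C_{i,\ell,\sigma})=0$ and $s(Z_{i,\ell})=0$. Also, $0_{S_i}$ is the only marked element of $S_i$ in $V$, and it is marked in $\pi V$. Thus $s(S_i)=0$, which forces $s(Z_{i,\tau_i})=0$. Consequently $s(A)=0$, proving the claim.

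For test (I), take $b=0$ in $V$. For test (II), take $a=0$. Then $V$ is a completion of the test. By the claim, every completion isomorphic to $V$ makes the first query true and the second false. Give the formula describing $V$ a weight tending to infinity. The two marginals tend to 1 and 0.

**Step 4: Cancellation.** Fix any MLN, with prior $\mu$. Let $\kappa$ be the minimum, over all tests, of
$$\frac{|\mu(K\wedge X)-\mu(K\wedge X')|}{\mu(K\wedge X\ne X')}.$$
Put $G=(\mathcal A_0\vee\mathcal A_1)\wedge(\mathcal B_0\vee\mathcal B_1)$.

In test (I), partition the completions that fail $T_\tau$ according to the first $i$ for which $y_{i,\tau_i,0}$ is false. On that part, both $y_{i,\tau_i,0}$ and $y_{i,\tau_i,1}$ are false. So $\alpha_i$ preserves the part and exchanges the two queries. By exchangeability, the part contributes zero to the numerator.

The numerator is therefore at most $\mu(K\wedge T_\tau\wedge X\ne X')$. Summing over $a$ gives
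$$\kappa\,\mu(O_\tau\wedge G)\le\mu(O_\tau\wedge T_\tau\wedge G).\tag{2}$$

In test (II), partition the completions according to the values of all $y$-atoms. On a part outside $J_\tau$, some $y_{i,\ell,\sigma}$ with $\ell\ne\tau_i$ is true. Both $C_{i,\ell,\sigma}$ and $C_{i,\tau_i,0}$ are then fully marked. Shift the first by $c=(\ell-\tau_i)^{-1}$ and the second by $-c$.

This shift fixes all other cells, every register $S_{i'}$, and $B$ pointwise. It therefore preserves the part. It adds $c\ell-c\tau_i=1$ to $A$, so it maps the first query to the second. Again the part contributes zero. Summing over $b$ gives
$$\kappa\,\mu(O_\tau\wedge T_\tau\wedge G)\le\mu(J_\tau\wedge G).\tag{3}$$

**Step 5: Counting.** The $p^n$ events $J_{\tau'}\wedge G$ are disjoint and have positive probability. Each makes every $y_{i,\ell,1}$ false, so each is contained in $O_\tau\wedge G$ for every $\tau$. Choose $\tau$ to minimize $\mu(J_\tau\wedge G)$. Then (2) and (3) give
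$$\kappa^2\le\frac{\mu(J_\tau\wedge G)}{\mu(O_\tau\wedge G)}\le p^{-n}.$$
A test attaining $\kappa$ proves the theorem. ∎

### A.4 Proof of Corollary 3

Theorem 1 gives the lower bound on $\gamma_j$.

For $j\le1$, observe the true atoms of a strict linear order. By Lemma 1, the $M$ atoms $U(c)$ are pairwise separable. Two of their marginals differ by at most $1/(M-1)$.

For $2\le j\le M^{1-\varepsilon}$, put $n=j-1$. When $M\ge72n$, Bertrand's postulate gives a prime $p$ with
$$(M/72n)^{1/3}\le p\le(M/9n)^{1/3}.$$
Theorem 2 yields $\gamma_j(M)\le(72n/M)^{n/6}=M^{-\Omega(j+1)}$.

For the last assertion, take $p=2$ and $n=\lfloor M/72\rfloor$. ∎

### A.5 From counting functions to a single rule

Encode a world by its $L$ truth values. Recall that a #P function counts polynomial-length witnesses accepted by a polynomial-time verifier.

We use the theorem of Saluja, Subrahmanyam and Thakur [11]. On ordered structures, every #P function counts the assignments to the free relation and individual variables that satisfy some fixed first-order formula. Free individual variables can be replaced by singleton relations.

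**Lemma 2.** *Let $f\in\#\mathrm P$ be positive on all worlds, and let $s$ be a polynomial. There is a single rule, independent of $M$, whose conditional probabilities are within $2^{-s(M)}$ of those of the prior proportional to $\sum_\pi f(\pi W)$. If $f$ uses polynomial-length advice depending on $M$, the same holds with a polynomial-size rule depending on $M$.*

*Proof.* Introduce hidden predicates $<,\mathrm{Succ},\mathrm{First},\mathrm{Last}$. Take the universal axioms of a strict linear order, together with
$$\begin{aligned}
\mathrm{Succ}(x,y)\wedge\mathrm{Succ}(x,z)&\Rightarrow y=z,\\
\mathrm{Succ}(x,y)\wedge x<y&\Rightarrow\neg(x<z\wedge z<y),\\
\mathrm{Succ}(x,y)\wedge x\not<y&\Rightarrow x\not<z\wedge z\not<y,\\
\mathrm{Succ}(x,y)&\Rightarrow(\mathrm{First}(y)\Leftrightarrow x\not<y)\wedge(\mathrm{Last}(x)\Leftrightarrow x\not<y).
\end{aligned}$$
If these hold, then $|\mathrm{Succ}|\le M$. At equality, Succ is the cyclic successor of the order, and First and Last mark its endpoints.

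Take the sentence for $f$ from [11], and make its relation variables hidden. Write it using only existential quantifiers and remove them from the inside out. To remove $\exists y\,\chi(\bar x,y)$, replace it by a new atom $Q(\bar x)$ and add
$$\begin{aligned}
\mathrm{First}(y)&\Rightarrow\big(H(\bar x,y)\Leftrightarrow\chi(\bar x,y)\big),\\
\mathrm{Succ}(y,z)\wedge y<z&\Rightarrow\big(H(\bar x,z)\Leftrightarrow(H(\bar x,y)\vee\chi(\bar x,z))\big),\\
\mathrm{Last}(y)&\Rightarrow\big(Q(\bar x)\Leftrightarrow H(\bar x,y)\big).
\end{aligned}$$
Use a dummy variable if $\bar x$ is empty. With the full successor relation, these clauses determine $H$ and $Q$ uniquely.

Let $\theta(x_1,\dots,x_d)$, with $d\ge3$, be the conjunction of all the clauses and the resulting quantifier-free formula. For a visible world $W$, exactly $\sum_\pi f(\pi W)$ hidden assignments satisfy both $\forall\bar x\,\theta$ and $|\mathrm{Succ}|=M$. Call these assignments *correct*.

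For any assignment, let $V$ count the tuples violating $\theta$. An entity with $e$ successors causes $e(e-1)$ violations of the first clause, so $|\mathrm{Succ}|\le M+V/2$. Hence the integer
$$\mathrm{score}=|\mathrm{Succ}|-(M-1)V$$
equals $M$ on correct assignments and is at most $M-1$ on all others.

The single rule is
$$\big(z=z'\wedge\mathrm{Succ}(x_1,x_2)\wedge x_2=\dots=x_d\big)\ \vee\ \big(z\ne z'\wedge\theta(\bar x)\big),$$
with $\ell$ extra dummy variables. Its number of true groundings is $M^{\ell+1}\cdot\mathrm{score}$ plus a term depending only on $M$.

There are $2^{b(M)}$ hidden assignments, for a polynomial $b$ independent of $\ell$. Since $f\ge1$, the visible prior is proportional to $(1+\epsilon_W)\sum_\pi f(\pi W)$, where
$$0\le\epsilon_W\le2^{b(M)}e^{-M^{\ell+1}}.$$
For a large fixed $\ell$, this is at most $2^{-s(M)}$ for all $M\ge2$. Such factors change a conditional probability by at most $2^{-s(M)}$.

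To use advice, store it in one more hidden relation and treat that relation as input when applying [11]. Add to $\theta$ the clause saying that $x_1<\dots<x_M$ implies the prescribed truth table of this relation. This clause has polynomial size, and the rest of the proof is unchanged. ∎

### A.6 Proof of Theorem 4(a)

Let $\mathcal D$ be the set of worlds in which each entity occurs in at most $\Delta+j+1$ true atoms. Babai and Luks [12] give polynomial-time canonical forms for graphs of any fixed maximum degree. Apply this to factor graphs, encoding predicate names and argument positions by constant-size gadgets. We obtain a polynomial-time complete isomorphism invariant on $\mathcal D$, of some polynomial length $\ell=\ell(M)$.

**Coloring nearby classes.** Call two distinct classes in $\mathcal D$ *adjacent* if they have representatives differing in at most $j+2$ atoms. A class has at most $D=(L+1)^{j+2}$ neighbors. They can be listed in polynomial time from any representative.

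We use Linial's color reduction [13]. Let $q$ be the least prime above $D\ell$. Read the invariant of $v$ as the coefficients of a polynomial $f_v$ over $\mathbb F_q$ of degree below $\ell$. Let $z_v$ be the least point where $f_v$ differs from $f_u$ for every neighbor $u$. Such a point exists because each neighbor excludes fewer than $\ell$ points.

Encode $(z_v,f_v(z_v))$ as an integer $\chi(v)\in\{1,\dots,q^2\}$. Adjacent classes receive different colors.

**Choosing weights.** Put $t=2^{j+1}$ and $b=tq^{2t}+1$. Define
$$h(v)=1+b^{-t}\sum_{i=0}^{t-1}\chi(v)^ib^i$$
on $\mathcal D$, and $h=1$ elsewhere. Then $1\le h\le2$.

Consider a triple covered by the theorem. The classes of size $m$ with $a(v)\ne0$ lie in $\mathcal D$, number at most $t$, and are pairwise adjacent. By the Vandermonde determinant, the integers
$$s_i=\sum_{|v|=m}a(v)\chi(v)^i\qquad(0\le i<t)$$
are not all zero. Each has absolute value below $b$, so $\sum_is_ib^i\ne0$.

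Also $\sum_{|v|=m}a(v)=0$, because each $T$ contributes two worlds of equal size with opposite signs. Therefore
$$\Big|\sum_{|v|=m}a(v)h(v)\Big|\ge b^{-t}.$$

Take $\lambda=(12tLb^t)^{-1}$. Lemma 1(iii) gives $|F(h)|\ge b^{-t}/2$. Lemma 1(ii) then gives a gap of at least $\lambda^{j+1}b^{-t}/12$, which is inverse polynomial in $M$.

Finally, $f(W)=b^t\lambda^{|W|-L}h(W)$ is invariant, positive, integer-valued and computable in polynomial time. In particular, it is in #P. Apply Lemma 2 with error below one quarter of this gap. ∎

### A.7 Proof of Theorem 4(b)

Write $W^\circ$ for a world with its $r$-atoms removed.

**Ranking tuples with parallel NP queries.** For a pair $(W^\circ,\bar a)$, let $\mathcal S\subseteq\{0,1\}^\ell$ be the set of codes of all its renamings. Here $\ell$ is polynomial in $M$.

The isolation lemma [14] states that independent uniform coordinate weights from $\{1,\dots,w\}$, with $w\ge2\ell$, give a nonempty $\mathcal S$ a unique lightest member with probability at least $1/2$. Take $w$ to be the least power of two that is at least $2\ell$. Call a list of weight vectors *good* if each possible $\mathcal S$ is isolated by some vector in it. There are at most $2^\ell$ such sets. By a union bound, a good list of $\ell+1$ vectors exists, and it can serve as advice.

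For each listed vector, each total weight, each position and each bit, ask whether $\mathcal S$ contains a string of that weight with that bit in that position. These are polynomially many nonadaptive NP queries. Their answers determine the first isolating vector and its lightest string. That string is a complete invariant of $(W^\circ,\bar a)$.

The same queries show that, for fixed $\mathcal S$, a polynomial-size SAT-oracle circuit recognizes the isolating vectors. Under (H), Klivans and van Melkebeek [15] compute in time $\mathrm{poly}(s)$ a list that contains an accepted input for every size-$s$ SAT-oracle circuit accepting at least half its inputs. So under (H), a good list is computable without advice. This use of their generator follows their treatment of nonadaptive witness finding.

Let $\rho(W^\circ,\bar a)\in\{1,\dots,M^k\}$ count the tuples whose invariant is lexicographically at most that of $\bar a$. This rank is unchanged by renaming, and tuples in different automorphism orbits have different ranks. All ranks can be computed from $Q(M)$ nonadaptive NP queries about $W^\circ$, for a polynomial $Q$.

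**Turning ranks into marginals.** We reward certified answers, as in the simulation of NP queries by postselection [16]. A witness for $W$ consists of a threshold $t\in\{1,\dots,M^k\}$ and, for each query, either a valid certificate or a blank.

Compute tentative ranks $\hat\rho$ by reading certificates as "yes" and blanks as "no". Use a fixed default if this computation fails. Accept the witness when the $r$-atoms of $W$ are exactly $\{r(\bar a):t\le\hat\rho(\bar a)\}$.

Give an accepted witness with $e$ certificates the weight
$$\Lambda^{\,1+e+(Q+1)(L-|W^\circ|)},\qquad\Lambda=2^{u(M)},$$
where $u$ is a polynomial chosen below. Let $f(W)$ be 1 plus the total weight of the accepted witnesses. This is a positive #P function, with advice if (H) is not assumed.

Expand $\sum_{W\in K}\sum_\pi f(\pi W)$ into witness terms and unit terms. Since $K$ observes no $r$-atom, each choice of an admissible $W^\circ$, a permutation, certificates and a threshold determines exactly one witness term.

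Every term of maximum weight has $W^\circ=P$, because an extra atom costs more than all certificates can gain. It also certifies every query whose answer is "yes", because adding a certificate would give a heavier term. Its ranks are therefore correct.

Changing $t$ does not change the weight. Hence $t$ is uniform among the heaviest terms, and $r(\bar a)$ holds in exactly a fraction $\rho(P,\bar a)/M^k$ of them.

Every other term is lighter by a factor of at least $\Lambda$. The number of terms is $2^{\mathrm{poly}(M)}$, with a bound independent of $u$. Choose $u$, and the accuracy in Lemma 2, so that the resulting rule satisfies
$$\left|\mu(r(\bar a)\mid K)-\frac{\rho(P,\bar a)}{M^k}\right|\le2^{-M-1}M^{-k}.$$
Distinct ranks differ by at least 1, which gives the claimed gap. ∎

## B Counter Example

This example shows why Definition 3.1 is not phrased in terms of isomorphic entities. Take three entities, no false observations, and
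$$P=\{E(0,1),\ E(1,2),\ E(2,0),\ U(0)\}.$$
This knowledge base has no nontrivial automorphism. However, the rotation $c\mapsto c-1 \pmod 3$ maps $P\cup\{U(1)\}$ to $P\cup\{U(2)\}$. By exchangeability, $U(1)$ and $U(2)$ have equal posterior marginals in every MLN. This is an instance of pseudo-similarity [17].

For a knowledge base without negative facts, Lemma 1 gives the precise criterion: $X$ and $X'$ are separable if and only if $P\cup\{X\}$ and $P\cup\{X'\}$ are non-isomorphic. If $X=r(\bar a)$, $X'=r(\bar b)$ and no atom of $r$ is observed, this says that no automorphism maps $\bar a$ to $\bar b$. In that setting it agrees with the criterion of [1].
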